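\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Learning-based resilient control under denial-of-service: A short proof of a frequency bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Gao, Jiang and Chai on output regulation of unknown single-input linear systems under denial-of-service (DoS) attacks. Their hypotheses on the plant, the data and the initial gain are kept. The proof follows one continuous scalar function and compares two quadratic forms once per attack. It yields their frequency threshold when both the start and the end of an attack count as transitions, as in their proof. When only the starts are counted, twice that threshold suffices. A planar example shows that, in this second case, the original threshold fails and no universal factor smaller than two works.
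\end{abstract}

\begin{IEEEkeywords}
Denial-of-Service Attack, Output Regulation, Policy Iteration, Average Dwell Time
\end{IEEEkeywords}

\section{Introduction}

A feedback loop closed over a network is opened whenever a denial-of-service (DoS) attack blocks communication. De Persis and Tesi \cite{DT15} model such attacks by bounds on their average frequency and duration. If the plant is unknown as well, both the controller and the certificate of its resilience have to come from data. In the absence of attacks, adaptive dynamic programming supplies the controller: Kleinman's policy iteration \cite{Kle68} can be run on measured trajectories \cite{JJ12}, and the same trajectories determine the feedforward term needed for output regulation \cite{GJ16}.

Gao, Jiang and Chai \cite{GJC24} combine these two lines of work. Their algorithm learns a bound on the open-loop growth rate and then a gain whose decay rate is matched to a given bound on the attack duration. Their main result \cite[Theorem 1]{GJC24} guarantees output regulation under an explicit bound on the attack frequency. Its proof uses a Lyapunov function that jumps at every switch, with a scaling chosen to balance the jumps in the two directions. It also relies on a rank lemma whose proof is partly delegated to \cite{GJ16}. We know of no other proof of that theorem.

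The underlying technique is the average dwell-time method \cite{HM99,Zhai01}. Its usual forms estimate each mode separately, either by piecewise Lyapunov functions or by products of norms of transition matrices; see also \cite{SO09}. Two earlier ideas are closest to the argument below. De Persis and Tesi \cite[Appendix A]{DT13} follow a single Lyapunov function through the attacks, with a growth rate that depends on the gain. Karabacak \cite{Kar13} charges the cost of switching to whole cycles of the switching graph; see also \cite{IK14}. We follow a single function and charge it once per attack, so that its growth rate does not depend on the gain.

\subsection*{Contributions}
First, we derive the theorem of \cite{GJC24}, with its threshold and its decay rate, from the single scalar inequality \eqref{eq:key}. No jumps, balancing constants or transition-matrix estimates occur. Second, we verify all phases of the learning algorithm from one identity, so that no lemma of \cite{GJC24} or \cite{GJ16} is assumed. Third, we settle an ambiguity in the statement. The threshold is valid if transitions in both directions are counted, as the proof in \cite{GJC24} requires. If only the starts of attacks are counted, as is customary in the DoS literature, the statement is false. We prove that doubling the threshold repairs it and that no smaller universal factor does.

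\subsection*{Structure}
Section \ref{sec:prob} describes the plant and the attacks. Section \ref{sec:main} recalls the algorithm and proves the theorem. Section \ref{sec:ex}, which that proof does not use, constructs the counterexample. Section \ref{sec:con} concludes.

\subsection*{Notations}
We write $|\cdot|$ for the Euclidean norm, the induced matrix norm and the Lebesgue measure. The extreme eigenvalues of a symmetric matrix $P$ are $\lambda_m(P)\le\lambda_M(P)$. The symbols $\succ$ and $\preceq$ refer to the usual order on symmetric matrices. A matrix is Hurwitz if all its eigenvalues have negative real parts.

\section{Problem Formulation and Preliminaries}\label{sec:prob}

This section fixes the setting of \cite{GJC24} and states the two textbook facts that the proof uses.

\subsection{Linear Output Regulation}

The plant, the exosystem and the tracking error are
\begin{equation}\label{eq:sys}
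\dot x=Ax+Bu+Dv,\quad \dot v=Sv,\quad e=Cx+Fv,
\end{equation}
where $x\in\mathbb R^n$, $v\in\mathbb R^q$ and $u,e\in\mathbb R$. The designer does not know $A$, $B$ or $D$.

\begin{assumption}\label{as:ctrb}
$(A,B)$ is a controllable pair.
\end{assumption}

\begin{assumption}\label{as:zero}
The matrix $\left[\begin{smallmatrix}A-\lambda I&B\\ C&0\end{smallmatrix}\right]$ is nonsingular for every eigenvalue $\lambda$ of $S$.
\end{assumption}

A controller achieves \emph{output regulation} if the closed loop is exponentially stable for $v\equiv0$ and $e(t)\to0$ for every $x(0)$ and $v(0)$.

The first fact \cite[Ch.~1]{Hua04} is that, under Assumption \ref{as:zero}, exactly one pair $(X,U)$ solves the regulator equations
\begin{equation}\label{eq:reg}
XS=AX+BU+D,\qquad CX+F=0.
\end{equation}

The second is Lyapunov's theorem \cite[Sec.~4.3]{Kha02} on the equation
\begin{equation}\label{eq:lyap}
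H^TW+WH+M=0,\qquad M=M^T.
\end{equation}
If $H$ is Hurwitz, its unique solution is $W=\int_0^\infty e^{H^Tt}Me^{Ht}dt$, which is monotone in $M$ and is positive definite when $M\succ0$. Conversely, if \eqref{eq:lyap} holds with $W\succ0$ and $M\succ0$, then $H$ is Hurwitz.

\subsection{DoS Attack Model}

The attacks occupy intervals $[h_l,h_l+\tau_l)$ with $h_l+\tau_l<h_{l+1}$; attacks that touch are regarded as one. Let $\Pi_D(t_a,t_b)$ be the part of $[t_a,t_b]$ under attack. Let $n(t_a,t_b)$ be the number of transitions in $[t_a,t_b]$, that is, of starts and ends of attacks. Let $n_{\rm on}(t_a,t_b)$ be the number of starts alone.

\begin{assumption}[DoS Frequency]\label{as:freq}
For some $\eta>1$ and $\tau_D>0$, and all $t_b>t_a\ge0$,
\[ n(t_a,t_b)\le\eta+(t_b-t_a)/\tau_D. \]
\end{assumption}

\begin{assumption}[DoS Duration]\label{as:dur}
For some $T>1$ and $\kappa>0$, and all $t_b>t_a\ge0$,
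\[ |\Pi_D(t_a,t_b)|\le\kappa+(t_b-t_a)/T. \]
\end{assumption}

\begin{remark}
In \cite{GJC24}, $n$ is said to count ``off/on transitions''. The proof there incurs a factor $\mu_2$ at every switch and bounds the product of these factors by $\mu_2^{n(0,t)}$, so it uses $n$ in the above sense. In \cite{DT15,SHL26}, the frequency constraint is placed on $n_{\rm on}$. We treat both readings.
\end{remark}

\section{Main Results}\label{sec:main}

We first show that the learned matrices satisfy two Lyapunov inequalities, and then deduce the theorem from them.

\subsection{Learning-based Controller Design Under DoS}

Let $X_0=0$, let $CX_1=-F$, and let $X_2,X_3,\dots$ be a basis of $\{X\in\mathbb R^{n\times q}:CX=0\}$. For a fixed index $i$, the signal $z=x-X_iv$ obeys
\begin{equation}\label{eq:z}
\dot z=Az+Bu+D_iv,\qquad D_i=D+AX_i-X_iS.
\end{equation}

Data are recorded, under a locally essentially bounded input, on finitely many attack-free windows $[t_{2j},t_{2j+1}]$. They are required to satisfy the \emph{rank condition} \cite[(24)]{GJC24}, which in coordinate-free form reads as follows. For each $i$, if $G_1$ is symmetric and
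\begin{equation}\label{eq:rank}
\int_{t_{2j}}^{t_{2j+1}}\!\big(z^TG_1z+uG_2z+v^TG_3z\big)dt=0\quad\text{for all }j,
\end{equation}
then $G_1$, $G_2$ and $G_3$ vanish.

Given $i$, a row $K$, a number $\lambda$ and a symmetric matrix $M$, let $\mathcal E(i,K,\lambda,M)$ be the linear system
\begin{multline}\label{eq:data}
z^TWz\Big|_{t_{2j}}^{t_{2j+1}}=\int_{t_{2j}}^{t_{2j+1}}\!\big[-z^T(M+2\lambda W)z\\
+2(u+Kz)Yz+2v^TZz\big]dt\quad\text{for all }j
\end{multline}
in the unknowns $W=W^T$, $Y$ and $Z$. Its coefficients can be computed from the data. Both learning equations \cite[(18), (23)]{GJC24} are of this form, so the coefficient comparison used in \cite{JJ12,GJ16,GJC24} is needed only once.

\begin{lemma}\label{lem:data}
Under the rank condition, $(W,Y,Z)$ solves $\mathcal E(i,K,\lambda,M)$ if and only if $Y=B^TW$, $Z=D_i^TW$, and \eqref{eq:lyap} holds with $H=A-BK+\lambda I$.
\end{lemma}

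\begin{proof}
By \eqref{eq:z}, the left side of \eqref{eq:data} minus the right side is the integral of
\begin{multline*}
z^T(H^TW+WH+M)z\\
+2(u+Kz)(B^TW-Y)z+2v^T(D_i^TW-Z)z.
\end{multline*}
If all these integrals vanish, the rank condition gives $Y=B^TW$ and $Z=D_i^TW$ from the terms in $u$ and $v$, and then \eqref{eq:lyap} from the remaining term. The converse is immediate.
\end{proof}

In this notation, the algorithm of \cite{GJC24} is Algorithm \ref{alg}. With $L_k=K_kX+U$, its $k$th iterate defines the controller
\begin{equation}\label{eq:u}
u_k=\begin{cases}-K_kx+L_kv&\text{outside attacks},\\ Uv&\text{during attacks}.\end{cases}
\end{equation}
We write $A_k=A-BK_k$ and $H_k=A_k+\lambda^-I$.

\begin{algorithm}[t]
\caption{Resilient policy iteration of \cite{GJC24}}\label{alg}
\begin{algorithmic}[1]
\State Fix $Q\succ0$, $\gamma>1$ and $\epsilon,c,\lambda^+>0$. Record data that satisfy the rank condition.
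\State Repeat $\lambda^+\gets\gamma\lambda^+$ until $\mathcal E(0,0,-\lambda^+,\epsilon I)$ has a unique solution and this solution has $W\succ0$. Set $P^+=W$.
\State Set $\lambda^-=2\lambda^+/(T-1)$ and take an admissible gain $K_0$.
\State For $k=0,1,\dots$, solve $\mathcal E(0,K_k,\lambda^-,Q+K_k^TK_k)$ and set $(P_k,K_{k+1})=(W,Y)$. Stop once $k>0$ and $|P_k-P_{k-1}|<c$.
\State For the last $k$ and each $i$, let $Z_i$ be the component $Z$ of the solution of $\mathcal E(i,K_k,\lambda^-,Q+K_k^TK_k)$. Solve
\[ Z_1^T+\textstyle\sum_{i\ge2}\alpha_i(Z_i-Z_0)^T+K_{k+1}^TU=0 \]
for $U$ and the scalars $\alpha_i$. Set $X=X_1+\sum_{i\ge2}\alpha_iX_i$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
A gain $K_0$ is \emph{admissible} if it is stabilizing and $\int_0^\infty e^{2\lambda^-t}x^T(Q+K_0^TK_0)x\,dt$ is finite along every solution of $\dot x=A_0x$. Since $Q\succ0$, this says exactly that $H_0$ is Hurwitz. Such gains exist by Assumption \ref{as:ctrb}. Step 5 spells out the computation of $(X,U)$, for which \cite{GJC24} refers to \cite{GJ16}.
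\end{remark}

\begin{lemma}\label{lem:alg}
Under Assumptions \ref{as:ctrb}--\ref{as:zero} and the rank condition, Algorithm \ref{alg} terminates and $(X,U)$ solves \eqref{eq:reg}. Moreover, $P^+$ and all $P_k$ are positive definite, and
\begin{align}
A^TP^++P^+A&\preceq2\lambda^+P^+,\label{eq:open}\\
A_k^TP_k+P_kA_k&\preceq-2\lambda^-P_k-Q.\label{eq:closed}
\end{align}
\end{lemma}

\begin{proof}
We read each step through Lemma \ref{lem:data}. Step 2 stops at the latest when $A-\lambda^+I$ is Hurwitz. Its output $P^+\succ0$ solves \eqref{eq:lyap} with $H=A-\lambda^+I$ and $M=\epsilon I$, which gives \eqref{eq:open}.

For Step 4 we use Kleinman's induction \cite{Kle68}. Suppose that $H_k$ is Hurwitz, as it is for $k=0$. Then $P_k\succ0$ is the unique solution of \eqref{eq:lyap} with $H=H_k$ and $M=Q+K_k^TK_k$, which gives \eqref{eq:closed}. Also $K_{k+1}=B^TP_k$, so with $\Delta=K_{k+1}-K_k$,
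\[
H_{k+1}^TP_k+P_kH_{k+1}+Q+K_{k+1}^TK_{k+1}+\Delta^T\Delta=0.
\]
Hence $H_{k+1}$ is Hurwitz. Since $P_{k+1}$ solves the same equation without $\Delta^T\Delta$, we have $0\prec P_{k+1}\preceq P_k$. Thus $P_k$ converges and Step 4 stops.

In Step 5, $Z_i^T=P_kD_i$ and $K_{k+1}^T=P_kB$. The equation there is therefore $P_k(AX-XS+D+BU)=0$, with $X$ ranging over all solutions of $CX+F=0$. This is \eqref{eq:reg}, which is solvable.
\end{proof}

\subsection{Resilience of the Closed-Loop System}

The threshold of \cite{GJC24} is
\begin{equation}\label{eq:thr}
\tau_D^k=\frac{T\log\chi}{2(T-1)\lambda^-}=\frac{T\log\chi}{4\lambda^+},
\end{equation}
where
\[
\chi=\frac{\lambda_M(P_k)\lambda_M(P^+)}{\lambda_m(P_k)\lambda_m(P^+)}\ge1.
\]

\begin{theorem}\label{thm}
Let Assumptions \ref{as:ctrb}--\ref{as:dur} hold, with any $T>1$. Let \eqref{eq:u} be the controller at any iteration $k\ge0$ of Algorithm \ref{alg}, run on data that satisfy the rank condition. If $\tau_D\ge\tau_D^k$, then this controller achieves output regulation for \eqref{eq:sys}.

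If Assumption \ref{as:freq} is imposed on $n_{\rm on}$ in place of $n$, the same conclusion holds for $\tau_D\ge2\tau_D^k$.
\end{theorem}

\begin{proof}
Put $\tilde x=x-Xv$. By \eqref{eq:reg} and \eqref{eq:u}, $e=C\tilde x$, while $\dot{\tilde x}=A_k\tilde x$ outside attacks and $\dot{\tilde x}=A\tilde x$ during attacks. It suffices to show that $\tilde x$ decays exponentially. We may assume $\tilde x(0)\ne0$, so that $\tilde x$ never vanishes. Let
\[
f=\log(\tilde x^TP_k\tilde x),\qquad c_1=\lambda_m(Q)/\lambda_M(P_k).
\]
The function $f$ is continuous and piecewise smooth.

Outside attacks, \eqref{eq:closed} gives $\dot f\le-(2\lambda^-+c_1)$. During an attack, write
\[
f=\log(\tilde x^TP^+\tilde x)+\log\frac{\tilde x^TP_k\tilde x}{\tilde x^TP^+\tilde x}.
\]
The first term has slope at most $2\lambda^+$ by \eqref{eq:open}. The second changes by at most $\log\chi$, because the quotient lies between $\lambda_m(P_k)/\lambda_M(P^+)$ and $\lambda_M(P_k)/\lambda_m(P^+)$. Hence, if $N$ attacks meet $[0,t]$ and $d=|\Pi_D(0,t)|$,
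\begin{equation}\label{eq:key}
f(t)-f(0)\le-(2\lambda^-+c_1)(t-d)+2\lambda^+d+N\log\chi.
\end{equation}

Consecutive attacks are separated by one end and one start, so $N\le1+n(0,t)/2$ and $N\le1+n_{\rm on}(0,t)$. In either case of the theorem, \eqref{eq:thr} therefore gives
\[
N\log\chi\le(1+\eta)\log\chi+2\lambda^+t/T.
\]
Insert this bound and $d\le\kappa+t/T$ into \eqref{eq:key}. Since $2\lambda^-(T-1)=4\lambda^+$,
\begin{align*}
f(t)-f(0)&\le c_2+\big[4\lambda^+-(2\lambda^-+c_1)(T-1)\big]\,t/T\\
&=c_2-c_1(1-1/T)\,t,
\end{align*}
where $c_2=(2\lambda^-+2\lambda^++c_1)\kappa+(1+\eta)\log\chi$. As $P_k\succ0$, this is the required exponential decay.
\end{proof}

\begin{remark}
The rate $c_1(1-1/T)$ is the one stated in \cite{GJC24}. The proof also explains the threshold. The choice of $\lambda^-$ provides an average decay of $4\lambda^+/T$. One half of it offsets the growth during attacks, and the other half pays $\log\chi$ per attack.
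\end{remark}

\section{Example}\label{sec:ex}

We now show that the two cases of Theorem \ref{thm} need different constants. The construction uses high-gain peaking \cite{SK91}, with the weight $Q$ chosen after the gain as in inverse optimal control \cite{Kal64}.

\begin{proposition}\label{prop}
For every $\theta<2$ there exist a planar plant satisfying Assumptions \ref{as:ctrb}--\ref{as:zero}, a number $T>1$, a run of Algorithm \ref{alg} and a periodic attack signal satisfying Assumption \ref{as:dur} such that, for every iterate $k$:
\begin{enumerate}
\item there is one attack per period, and the period $p$ exceeds $\theta\tau_D^k$;
\item the closed loop has an unbounded solution with $v\equiv0$.
\end{enumerate}
\end{proposition}

Such a signal satisfies Assumption \ref{as:freq} with $\eta=2$ and $\tau_D=p/2$. It satisfies the version for $n_{\rm on}$ with $\eta=2$ and $\tau_D=p$. The case $\theta=1$ thus shows that $\tau_D\ge\tau_D^k$ is not sufficient when only starts are counted. Letting $\theta\to2$ shows that neither threshold in Theorem \ref{thm} can be multiplied by a universal constant less than one. Here $T$ depends on $\theta$; we do not claim optimality for each fixed $T$ or each plant.

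\begin{proof}
For $a\ge3$, put
\[
b=20e^{\pi a/2},\quad s=a+b,\quad T=1+2a/b,\quad p=\pi T/2.
\]
Take $q=1$, let $D$, $F$ and $S$ be zero, let $C=[1\ \ 0]$, and let
\[
A=(a-1)I+J,\quad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix}.
\]
Then $(A,B)$ is controllable, and the matrix in Assumption \ref{as:zero} has determinant $1$. The attacks are $[lp,lp+\pi/2)$ for $l=0,1,\dots$, so Assumption \ref{as:dur} holds with $\kappa=\pi/2$.

\emph{The data.} Record with $v\equiv1$. For each $i$, the seven monomials $z_1^2,z_1z_2,z_2^2,uz_1,uz_2,z_1,z_2$ in \eqref{eq:rank} are linearly independent functions of $(x,u)$. Hence their values at seven suitable points form a nonsingular matrix. Any polynomial $x_1(t)$ generates a trajectory through
\[
x_2=\dot x_1-(a-1)x_1,\qquad u=\dot x_2+x_1-(a-1)x_2,
\]
and the map $(x_1,\dot x_1,\ddot x_1)\mapsto(x,u)$ is invertible. By Hermite interpolation, one trajectory visits all the chosen points, for all $i$, within an attack-free interval. Sufficiently short windows around these visits satisfy the rank condition.

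\emph{The run.} Start from $\lambda^+=a/\gamma$. Since $A-aI=-I+J$, Step 2 returns $\lambda^+=a$ and $P^+=\epsilon I/2$. Then $\lambda^-=b$. For $\rho\ge4s$, put $y=sx_1+x_2$ and define $K$, $P\succ0$ and $Q\succ0$ by
\begin{align*}
Kx&=\rho y,\qquad x^TPx=\rho\big[(s^2+1)x_1^2+y^2\big],\\
x^TQx&=2\rho(s^2+1)x_1^2+\rho(\rho-4s+2)y^2.
\end{align*}
Then $K=B^TP$. The equation $\dot x=(A-BK+bI)x$ reads
\[
\dot x_1=y-x_1,\qquad\dot y=-(s^2+1)x_1+(2s-1-\rho)y,
\]
and along its solutions $\frac{d}{dt}x^TPx=-x^TQx-(Kx)^2$. So $K_0=K$ is admissible, and Step 4 returns $P_k=P$ and $K_k=K$ for every $k$.

\emph{The period.} The matrix $P/\rho$ has trace $2(s^2+1)$ and determinant $s^2+1$. Since $s\le21e^{\pi a/2}$,
\[
1<\chi\le\frac{(\tr P)^2}{\det P}=4(s^2+1)<e^{\pi a+8}.
\]
Therefore, for every $\rho\ge4s$,
\[
\frac{p}{\tau_D^k}=\frac{2\pi a}{\log\chi}>\frac{2\pi a}{\pi a+8}.
\]
The right side exceeds $1$ already for $a=3$, and it tends to $2$ as $a\to\infty$. Fix $a$ so that it exceeds $\theta$.

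\emph{Instability.} In each period, feedback acts for the time $w=p-\pi/2=\pi a/b<1/10$. As $e^{J\pi/2}=J$, the transition matrix over one period is
\[
\Phi=e^{(a-1)\pi/2}\,e^{A_kw}J.
\]
The matrix $A_k-(a-1)I$ has characteristic polynomial $\nu^2+\rho\nu+\rho s+1$. For large $\rho$, the eigenvalues $\sigma_1,\sigma_2$ of $A_k$ are thus real and distinct. As $\rho\to\infty$, they satisfy $\sigma_1\to a-1-s=-(b+1)$ and $\sigma_2/\rho\to-1$. By the Cayley--Hamilton theorem,
\[
e^{A_kw}=\beta I+\frac{e^{\sigma_1w}-e^{\sigma_2w}}{\sigma_1-\sigma_2}A_k
\]
for some scalar $\beta$. Since $\tr J=0$ and $\tr(A_kJ)=-2-\rho s$,
\begin{align*}
\lim_{\rho\to\infty}|\tr\Phi|&=s\,e^{(a-1)\pi/2-(b+1)w}\\
&=s\,e^{-\pi a/2-\pi/2-w}>20e^{-2}>2.
\end{align*}
For large $\rho$, the $2\times2$ matrix $\Phi$ therefore has an eigenvalue of modulus greater than one, and some solution is unbounded.
\end{proof}

\section{Conclusion}\label{sec:con}

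The resilience theorem of Gao, Jiang and Chai has been reduced to two observations. Under the rank condition, each learning equation is a Lyapunov equation. During an attack, the logarithm of the learned value function rises by at most $2\lambda^+$ times the elapsed time, plus $\log\chi$. Summing over attacks gives the threshold $\tau_D^k$ when all transitions are counted and $2\tau_D^k$ when only starts are counted. Neither threshold can be lowered by a universal factor.

\end{document}
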